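# Inferring Abstract Refinements without Templates: A Dichotomy for ω-Categorical Key Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alias refinement types reduce the verification of linked data structures to Horn constraints over immutable snapshots. The user must still supply predicate templates and choose how many cells an invariant may relate. We ask when both choices can be left to a terminating algorithm. Our refinements combine (1) universally quantified relations among cells, of any arity and with arbitrary predicates on keys, and (2) key sets, linear equations on sizes and multiplicities, and two-variable integer bounds. We prove that the existence of such a solution is decidable whenever the key domain has an endomorphism with finite image. This covers recursive constraints over lists and trees whose ordered keys are compared non-strictly with one another and arbitrarily with constants. For every other ω-categorical key domain, including strictly ordered keys, the problem is undecidable. Finally, for constraints and refinements without arithmetic, we show that the arity and time required in the decidable case are, up to elementary rescaling, the length function of Kruskal's tree theorem.

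## 1 Introduction

The Alias Refinement Types (ART) of Bakst and Jhala [3] verify a pointer program in two steps. A physical type system accounts for sharing and mutation, and gives each owned structure a pure *snapshot*. Predicate abstraction then solves Horn constraints that no longer mention the heap. In this way ART infers invariants of sorted lists, heaps and search trees with few annotations.

The remaining annotations, however, determine which proofs can be found. The user lists the predicate templates. The user also writes the type definitions, and these fix the *arity* of each abstract refinement: an ordered list, for example, is described by a relation on two cells. When inference fails, one cannot tell whether a template is missing, the arity is too small, or no proof of this kind exists.

We study the problem with both choices removed: given the constraints, is there a solution with *some* predicates and *some* arity? Padon et al. [19] decided a similar question for list programs with finite data, using a well-quasi-order on heaps. Their argument does not apply directly to ordered keys, because a list of ordered keys is a permutation, and permutations have infinite antichains.

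We show that the answer depends on one property of the tests applied to keys. Say that a key domain *collapses* if some map from keys to finitely many keys preserves every test that succeeds. Non-strict order collapses, while strict order and disequality do not. Our contributions are:

- a decision procedure for template-free inference over every collapsing domain. It handles user-defined tree types, nonlinear recursion, and invariants combining order, length and key multisets (Theorem 1);
- a proof that, among ω-categorical domains, the collapsing ones are exactly those with decidable inference (Theorem 2);
- bounds on arity and running time, which match up to elementary rescaling when there is no arithmetic. Both grow like the length function of Kruskal's theorem (Theorems 3 and 4).

All of these results concern constraint systems. The physical typing that produces the constraints is taken as given.

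## 2 Overview

**Constraints over Snapshots.** At a fold or unfold, ART records the values of some chosen measures. We record the constructor itself, so that no choice is made in advance. For insertion sort, let $\kappa_1$ and $\kappa_2$ be the unknown precondition and postcondition of `insert`, and $\kappa_3$ the postcondition of `insertSort`. The constraints are:

$$
\begin{aligned}
\kappa_1(k,[\,]) &\Rightarrow \kappa_2(k,[\,],[k])\\
\kappa_1(k,h{::}t)\wedge k\le h &\Rightarrow \kappa_2(k,h{::}t,k{::}h{::}t)\\
\kappa_1(k,h{::}t)\wedge h\le k &\Rightarrow \kappa_1(k,t)\\
\kappa_1(k,h{::}t)\wedge h\le k\wedge\kappa_2(k,t,u) &\Rightarrow \kappa_2(k,h{::}t,h{::}u)\\
\mathit{true} &\Rightarrow \kappa_3([\,],[\,])\\
\kappa_3(t,y) &\Rightarrow \kappa_1(h,y)\\
\kappa_3(t,y)\wedge\kappa_2(h,y,r) &\Rightarrow \kappa_3(h{::}t,r)\\
\kappa_3(x,r)\wedge [a,b]\sqsubseteq r\wedge a>b &\Rightarrow \mathit{false}
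\end{aligned}
$$

Here $\sqsubseteq$ means "is a subsequence of", and the last line is the specification. We have weakened the else-branch guard from $h<k$ to $h\le k$. This is sound, and asks for a proof that works however ties are broken. One solution says that the argument of `insert` and both results are sorted, and that `insert` adds $k$ to the key set.

**Arity.** Pairs of cells are not always enough. A list that rises and then falls, as in a bitonic merge, satisfies

$$\forall a,b,c.\ [a,b,c]\sqsubseteq x\Rightarrow b\ge\min(a,c).$$

No relation on pairs expresses this, because every pair in $[1,0,1]$ also occurs in $[0,1,1,0]$.

**Collapsing Keys.** After translating all keys, a violation $a>b$ becomes $a>0\ge b$. Now send positive keys to 1 and the others to 0. This map preserves every guard above. Hence a solution over two keys lifts to all keys. Conversely, any solution over all keys, whatever its predicates, restricts to two keys.

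**Losing Cells.** An abstract refinement remains true when cells are deleted. Over finitely many keys the converse also holds: by Kruskal's theorem, a property preserved by deletion is described by finitely many forbidden patterns. So either some arity suffices, or a finite derivation reaches an error by applying constraints and deleting cells. We search for both. Key sets, equations and bounds fit into the same argument.

**Detecting Loss.** With strict comparisons, a program can give its cells distinct names and store in each cell the name of its neighbour. Deleting a cell then blocks the program instead of misleading it. Abstract refinements can therefore certify any halting computation, which makes inference undecidable.

## 3 Refinement Inference

### 3.1 Constraints

**Keys.** A *key domain* $\mathcal D$ is a nonempty set $D$ with finitely many relations. It *collapses* if there is a map $\rho:D\to D$ with finite image such that $R(\bar a)$ implies $R(\rho\bar a)$ for each of its relations $R$. It is *ω-categorical* if $D$ is countable and its automorphisms have finitely many orbits on $D^n$ for every $n$. Examples are equality, dense linear orders and the generic partial order, each with any finite list of definable relations and constants.

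**Snapshots.** A constraint system declares finitely many sorts and constructors. Each constructor has key fields and snapshot fields. A *snapshot* is a finite well-sorted term $c(\bar a;\bar t)$. The *label* of a node is its constructor together with its keys, and $|t|$ is the number of nodes. A *cell* is a node with at least one field.

*Embedding* is the least relation $\sqsubseteq$ such that:

- if $s\sqsubseteq t_i$ for some $i$, then $s\sqsubseteq c(\bar a;\bar t)$;
- if $s_i\sqsubseteq t_i$ for all $i$, then $c(\bar a;\bar s)\sqsubseteq c(\bar a;\bar t)$.

A *pattern* $\pi(\bar y)$ is a snapshot with distinct variables in its key fields. For instance, a two-cell tree pattern says that $y_2$ occurs in the left subtree of $y_1$.

**Clauses.** A *system* is a finite set of clauses

$$\kappa_1(\bar e_1)\wedge\dots\wedge\kappa_m(\bar e_m)\wedge\varphi\Rightarrow H.$$

The clause is a *rule* if $H$ is an atom $\kappa(\bar e)$, and a *query* if $H$ is *false*. Arguments are key, integer or snapshot variables, or constructor terms over them. Variables may be repeated. The *guard* $\varphi$ is a conjunction of:

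1. atoms $R(\bar y)$, where $R$ is a relation of $\mathcal D$;
2. atoms $\pi(\bar y)\sqsubseteq x$;
3. assumptions $\forall\bar y.\ \pi(\bar y)\sqsubseteq x\Rightarrow R(\bar y')$, with $\bar y'$ drawn from $\bar y$;
4. Presburger formulas over integer variables and counts $\#_c(x)$ and $\#_U(x)$.

Here $\#_c$ counts the nodes with constructor $c$, and $\#_U$ counts the key fields with a value in $U$. Both $U$ and its complement must be relations of $\mathcal D$. Other integer measures, such as black height, can be carried as extra arguments, with their defining equations in the guards.

### 3.2 Refinements

Let an unknown have key arguments $\bar z$, integer arguments $\bar n$ and snapshot arguments $\bar x$. The *summary* $\sigma$ of an argument tuple consists of $\bar z$ and the set of labels in each $x_i$. It thus determines the key set of each snapshot.

**Definition 1 [Refinement].** A *refinement* is a set of argument tuples defined by a conjunction of:

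- **(R1)** finitely many *abstract refinements*
$$\forall\bar y_1\dots\bar y_m.\ \pi_1(\bar y_1)\sqsubseteq x_{i_1}\wedge\dots\wedge\pi_m(\bar y_m)\sqsubseteq x_{i_m}\Rightarrow p(\bar y_1,\dots,\bar y_m,\sigma),$$
where $m\ge0$ and $p$ is an arbitrary predicate;
- **(R2)** any set of *equations*
$$\sigma=s\ \Rightarrow\ \sum_i\ \sum_{u\text{ node of }x_i}w_i(\mathrm{label}(u))+\sum_j a_jn_j=b,$$
with rational coefficients and arbitrary rational weights $w_i$;
- **(R3)** any set of *bounds* $\sigma=s\Rightarrow\pm n_i\pm n_j\le b$.

Its *arity* is the largest total number of cells in the patterns of one conjunct (R1).

Sortedness, heap order and search-tree order have arity two. Inclusions between key sets have arity zero. Equalities between lengths, or between key multisets, are sets of equations.

A *solution* assigns a refinement to each unknown so that every clause is valid. A refinement is *pure* if it uses only (R1). A system is *pure* if it has no integers and no counts.

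### 3.3 Decidability

**Theorem 1 [Inference].** *If $\mathcal D$ collapses by a map $\rho$, then it is decidable whether a system over $\mathcal D$ has a solution. If it does, one can compute a solution that inspects keys only through tests $\rho(y)=a$.*

The computed solution is a quantifier-free formula over synthesized measures. Each clause is checked by instantiating these measures at its constructors and assuming their computed ranges (Lemma 3).

**Corollary 1 [Ordered Keys].** *Let keys be rationals. Suppose that rules use $\le$ between keys, and arbitrary comparisons with rational constants. Queries may also use arbitrary comparisons between their key variables, and counts $\#_{=y}$ for a key variable $y$. Then solvability is decidable.*

No bound is placed on recursion depth or on the number of passes over a structure. The restriction on guards, on the other hand, cannot be dropped.

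**Theorem 2 [Dichotomy].** *Let $\mathcal D$ be ω-categorical. Solvability over $\mathcal D$ is decidable if and only if $\mathcal D$ collapses. Otherwise it is undecidable already for pure systems with two list arguments per unknown and at most one unknown in each clause body.*

The proofs are in §A and §B.

## 4 The Cost of Inference

A sequence $t_1,t_2,\dots$ is *bad* if there are no $i<j$ with $t_i\sqsubseteq t_j$. Consider terms over $n$ symbols of each arity $0,\dots,n$. Let $K(n)$ be the greatest length of a bad sequence of such terms with $|t_i|\le n^i$. It is finite by Kruskal's theorem and König's lemma.

This is a variant of Friedman's finite form of Kruskal's theorem. Such functions outgrow every provably total function of Peano arithmetic, and their growth is measured by the small Veblen ordinal [21, 25, 27]. Our proofs do not use these facts.

**Theorem 3 [Arity].**

1. *For each $n\ge2$ there is a pure system without keys, of size polynomial in $n$, that has a pure solution but no solution of arity at most $K(n)$.*
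2. *For each collapsing $\mathcal D$ there is an elementary function $e$ such that every pure system of size $n$ with a pure solution has one of arity at most $e(n)^{K(e(n))}$.*

**Theorem 4 [Time].** *Every problem decidable in time $K(n)$ reduces in polynomial time to solvability of pure systems, whether or not solutions are required to be pure. Over a fixed collapsing domain, the existence of a pure solution to a pure system is decidable in time elementary in $K(e(n))$, with $e$ as in Theorem 3.*

In particular, no fixed arity is complete. The proofs are in §C and §D.

**Limitations.** The procedure is a decidability result, and we have not implemented it. It does not cover arithmetic on keys, and it misses proofs that depend on strict comparisons between stored keys in the program. The upper bounds are proved only for the pure fragment. The clauses in the lower bounds copy and compare subtrees in one step, and we do not claim that ART generates these particular clauses.

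## 5 Related Work

**Refinement Types.** Liquid types [22], recursive refinements [12], abstract refinements [26] and ART [3] infer invariants from given templates at a given arity. Katsura et al. [11] synthesize measures for Horn clauses over datatypes by a counterexample-guided search. Our procedure also terminates when its infinite language of refinements contains no proof.

**Decidable Inference.** The closest work is that of Padon et al. [19]. They use Kruskal's theorem to decide the existence of universal invariants for list programs, and prove undecidability for richer systems. The connection between universal invariants and deleting cells is also central to [1, 9], and [2] applies it to ordered data. We add trees, procedure summaries, counting and infinite key domains, and locate the boundary among ω-categorical domains. Our use of affine hulls follows Karr [10]. A different line of work bounds the number of passes over the heap [6, 17].

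**Data Domains.** Collapsing keys extends the zero-one principle [13] and data independence [28] from executions to invariants. Lemma 5 adapts an argument from Bodirsky's theory of cores [4]. Chaining fresh names is a standard device for automata over infinite alphabets [18]. Lasota [15] conjectured a dichotomy in the same spirit for Petri nets with data, with a different criterion.

**Lower Bounds.** Running a fast-growing computation forwards and backwards to detect loss is the method of [24], which Haase et al. [7] carried to $\varepsilon_0$. Lepper [16] built rewrite systems whose derivation lengths approach the small Veblen ordinal. We need a computation of that length whose value is preserved in both directions and is monotone under embedding. The residuals in Lemma 7 follow the classical analysis of Kruskal's theorem [21, 23].

## A Decidability

We use two classical results.

- **Higman–Kruskal [8, 14].** Over finitely many labels, componentwise embedding is a well-quasi-order on tuples of snapshots of a fixed length. So every upward closed set has finitely many minimal elements.
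- **Parikh [20].** The vectors of letter counts of a context-free language form an effectively Presburger-definable set.

**Lemma 1 [Transfer].** *Let $\mathcal D$ collapse by $\rho$, and let $\mathcal E$ be the substructure induced on $\rho(D)$. A system has a solution over $\mathcal D$ if and only if it has one over $\mathcal E$. Both directions preserve purity and do not increase arity.*

*Proof.* The restriction of a refinement to $\mathcal E$ is a refinement, and guards keep their meaning on $\mathcal E$. So solutions restrict.

Conversely, let $X$ be a solution over $\mathcal E$. Extend $\rho$ to tuples by applying it to every key, and put $X'_\kappa=\{v:\rho v\in X_\kappa\}$. Three observations show that $X'_\kappa$ is a refinement.

- The summary of $\rho v$ is a function of the summary of $v$.
- Since pattern variables are distinct, the instances of a pattern that embed in $\rho t$ are exactly the images of those that embed in $t$.
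- A weight $w$ on $\rho t$ is the weight $w\circ\rho$ on $t$.

Now let an assignment $\theta$ satisfy a clause body under $X'$. Guards of kinds 1 and 2 are preserved by $\rho$. So are those of kind 3, by the second observation. Counts are unchanged, because $\rho$ preserves both $U$ and its complement. Hence $\rho\theta$ satisfies the body under $X$. It therefore satisfies the head, and so does $\theta$ under $X'$. ∎

In Lemmas 2–4, $D$ is finite, so there are finitely many labels and summaries. For a tuple $v$, let $\mathrm{vec}(v)$ list its integers and the number of occurrences of each label in each snapshot. Write $v\sqsubseteq_\sigma u$ if $u$ and $v$ have the same summary and each snapshot of $v$ embeds in the corresponding snapshot of $u$.

**Definition 2 [Closure].** For a set $X$ of tuples, let $X_s$ be its members with summary $s$. A tuple $v$ with summary $s$ belongs to $\mathrm{cl}(X)$ if:

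1. $v\sqsubseteq_\sigma u$ for some $u\in X_s$;
2. $\mathrm{vec}(v)$ lies in the rational affine hull of $\mathrm{vec}(X_s)$;
3. for each form $\ell=\pm n_i\pm n_j$, some $u\in X_s$ has $\ell(v)\le\ell(u)$.

**Lemma 2 [Closure].** *$\mathrm{cl}(X)$ is the least refinement containing $X$, and it has a finite description. Each of its members lies in $\mathrm{cl}(X')$ for some finite $X'\subseteq X$.*

*Proof.* Clearly $X\subseteq\mathrm{cl}(X)$. Conditions 1, 2 and 3 carry conjuncts (R1), (R2) and (R3), respectively, from $X_s$ to $v$. So every refinement containing $X$ contains $\mathrm{cl}(X)$.

Fix $s$. The snapshot tuples that embed in no member of $X_s$ form an upward closed set. Forbidding each of its finitely many minimal elements when $\sigma=s$ expresses condition 1 by conjuncts (R1). An affine hull is defined by finitely many equations. A nonempty set of integers has a maximum or is unbounded above, so condition 3 is a finite set of bounds.

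Finally, each of the three conditions has finitely many witnesses. ∎

**Lemma 3 [Checking].** *It is decidable whether finitely described refinements form a solution.*

*Proof.* Let $P$ be the finite set of all instances of the patterns in the candidate and the clauses, closed under subterms. Define two measures: $\mathrm{occ}(t)=\{s\in P:s\sqsubseteq t\}$, and the vector $\mathrm{cnt}(t)$ of label counts. The value of each at a node is determined by the node's label and by its values at the children.

The snapshots of a given sort with $\mathrm{occ}(t)=O$, written in prefix notation, form a context-free language. Its nonterminals are pairs of a sort and a subset of $P$. By Parikh's theorem we can compute a Presburger formula for the range of $\mathrm{cnt}$ on these snapshots.

To check a clause, enumerate the values of its key variables and the value of $\mathrm{occ}$ on each snapshot variable. Replace each snapshot variable by an integer vector in the corresponding range, and compute both measures on the clause's constructor terms. A label set is determined by which counts are positive. Every atom is now a Presburger formula, so validity is decidable. ∎

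**Lemma 4 [Least Solution].** *Let $X$ be the least family of sets closed under the rules and under $\mathrm{cl}$. Then $X$ is recursively enumerable, uniformly in the system. The system has a solution if and only if $X$ satisfies the queries, and then $X$ is a finitely described solution.*

*Proof.* Each rule application, and by Lemma 2 each closure step, has finitely many premises and can be checked effectively. So $X$ consists of the tuples with finite derivations. By Lemma 2, each $X_\kappa=\mathrm{cl}(X_\kappa)$ is a finitely described refinement, and $X$ is contained in every solution. Queries are preserved when sets shrink. ∎

*Proof of Theorem 1.* By Lemma 1 we may work over $\mathcal E$. Run two searches in parallel. The first enumerates finite descriptions and checks them by Lemma 3. The second enumerates $X$ and looks for a violated query. By Lemma 4, exactly one succeeds. A solution found by the first lifts to $\mathcal D$ as in Lemma 1. ∎

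*Proof of Corollary 1.* For finite $B\subseteq\mathbb Q$, let $\mathcal O_B$ be $\mathbb Q$ with $\le$ and all comparisons with members of $B$. It collapses, effectively in $B$: fix each constant, and send each remaining open interval to one of its points.

Let $B$ contain the constants of the given system $S$, and let $\Gamma$ be the group of order automorphisms fixing $B$ pointwise. The assignments to the key variables of a query fall into finitely many $\Gamma$-orbits. Replace the query by one instance for a representative of each orbit. This gives a system $S'$ over some $\mathcal O_{B'}$, and every solution of $S$ solves $S'$.

Conversely, let $X$ solve $S'$, and put $Y=\bigcap_{g\in\Gamma}gX$. This is a family of refinements with the same patterns as $X$. The rules are $\Gamma$-invariant Horn clauses, so $Y$ satisfies them. As $Y$ is invariant, any violation of a query under $Y$ could be moved to a representative. It would then violate $S'$ under $X\supseteq Y$. So $Y$ solves $S$, and it suffices to apply Theorem 1 to $S'$. ∎

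## B Undecidability

A relation is *pp-definable* if it is defined by an existentially quantified conjunction of atoms and equalities. A *separator* is a finite union $\delta$ of pp-definable binary relations such that $\delta(a,a)$ never holds, and there are arbitrarily large finite sets on which $\delta$ holds for all distinct pairs. For example, $y<z\vee z<y$ is a separator on $\mathbb Q$ and on $\mathbb Z$. A clause guarded by $\delta$ abbreviates finitely many ordinary clauses.

**Lemma 5 [Separators].** *An ω-categorical domain that does not collapse has a separator.*

*Proof.* A pp-definable relation is a union of orbits, so there are finitely many of each arity. Let $\delta$ be the union of the irreflexive binary ones.

Fix $n$. We claim that some finite induced substructure $A$ has no homomorphism to $\mathcal D$ with at most $n$ values. Otherwise, choose a finite set $E$ containing a representative of every orbit of $n$-tuples. Composing with automorphisms, every finite substructure maps homomorphically into $E$. By König's lemma so does $\mathcal D$, which therefore collapses.

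List the elements of $A$ as a tuple. Its homomorphic images form a pp-definable relation. Among them choose $\bar b$ lying in as many pp-definable relations as possible. Let $\Theta$ be the intersection of those relations. It is pp-definable, and its members are homomorphic images of $A$.

Suppose $b_i\ne b_j$. No member of $\Theta$ has equal entries at $i$ and $j$, since it would lie in all the relations containing $\bar b$ and also in $y_i=y_j$. So the projection of $\Theta$ to these positions is irreflexive, and $\delta(b_i,b_j)$ holds. As $\bar b$ has more than $n$ distinct entries, $\delta$ is a separator. ∎

**Lemma 6 [Simulation].** *If $\mathcal D$ has a separator, then solvability is undecidable for the systems described in Theorem 2.*

*Proof.* Let $M$ be a deterministic Turing machine started on a blank one-way infinite tape. We may assume that it never moves off the left end, and that it visits position 0 between its first visits to positions $n$ and $n+1$.

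For each state $q$ and scanned symbol $a$, take an unknown $\kappa_{q,a}(L,y,R,r,z)$. The keys $y$ and $r$ name the current and the rightmost visited position. The key $z$ is reserved for the next new position. The lists $L$ and $R$ describe the two sides of the tape, nearest position first. An entry $b\langle u,v\rangle$ says that the next position outwards from $u$ is named $v$ and holds $b$. There is one list constructor for each $b$.

The initial rule is $\kappa_{q_0,\square}([\,],y,[\,],y,z)$. A transition from $(q,a)$ that writes $a'$, enters $q'$ and moves right gives the rules

$$
\begin{aligned}
\kappa_{q,a}(L,y,b\langle y,v\rangle{::}R,r,z)\wedge\delta(y,z)&\Rightarrow\kappa_{q',b}(a'\langle v,y\rangle{::}L,v,R,r,z),\\
\kappa_{q,a}(L,y,R,y,z)\wedge\delta(y,z)&\Rightarrow\kappa_{q',\square}(a'\langle z,y\rangle{::}L,z,R,z,z').
\end{aligned}
$$

A left move gives the mirror image of the first rule. The queries forbid the accepting state.

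Let $X$ be the least model of the rules. By induction on derivations, every tuple in $X$ encodes a configuration of the run of $M$, with distinct names for the visited positions. Moreover, $\delta(u,z)$ holds for every position $u$ that the head has left since $z$ was chosen. When the second rule applies, our assumption on $M$ and the guard give $\delta(u,z)$ for every visited position, so $z$ is indeed new.

**Case** $M$ accepts. Choose names from a sufficiently large set on which $\delta$ holds for all distinct pairs. The whole run is then derivable, so there is no solution.

**Case** $M$ halts and rejects. Let $Y$ consist of the tuples obtained from $X$ by deleting list entries. It satisfies the queries and the initial rule.

Suppose that the first rule applies to a tuple obtained from $u\in X$. In the right list of $u$, only the first entry has first key $y$, because names are distinct. So the entry consumed is that first entry. The rule therefore applies to $u$ with the same keys, and deleting entries from its result gives the required tuple. Left moves are symmetric. The second rule inspects only the key arguments, so it too applies to $u$. Hence $Y$ satisfies the rules.

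The lists in $Y$ have total length at most some $N$. For each pair of list patterns with at most $N+1$ cells in total, require that every embedded instance, together with the key arguments, belongs to $Y$. These conjuncts define $Y$, so $Y$ is a pure solution.

No decidable set separates the accepting machines from the rejecting ones, so solvability is undecidable. ∎

Theorem 2 follows from Theorem 1 and Lemmas 5 and 6. The predicates used in the rejecting case are finite unions of pp-definable relations. Thus undecidability does not come from allowing arbitrary predicates in (R1).

## C Lower Bounds

Fix $n\ge2$, and put $c=n+3$ and $C=c^2$.

We use the *lexicographic path order* for a total precedence on finitely many symbols. It puts $s<t=f(\bar t)$ if either $s\le t_j$ for some $j$, or $s=g(\bar s)$, every $s_j<t$, and $(g,\bar s)$ is lexicographically smaller than $(f,\bar t)$. It is a well-order on ground terms, and $s\sqsubseteq t$ implies $s\le t$ [5].

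### C.1 From Bad Sequences to Descents

*Expressions* are given by

$$E::=\mathbf 0\mid\mathbf 1\mid E+E\mid E\times E\mid T(E_n,\dots,E_0),$$

with precedence increasing in that order. They denote partial orders, all written $\sqsubseteq$: the empty order, a point, disjoint sums, products, and finite trees. In a tree, a node with $j$ children has a label in $E_j$. Trees are ordered by embedding, with matched labels compared in $E_j$.

The size $|e|$ of an element counts its points, injections, pairs and tree nodes. Constant expressions have depth 1.

**Lemma 7 [Residuals].** *For each $e\in E$ there are an expression $E\backslash e<E$ of depth at most $\mathrm{depth}(E)+c|e|$, and a map $r_e:\{x\in E:e\not\sqsubseteq x\}\to E\backslash e$, such that $|r_e(x)|\le c|x|$, and $r_e(x)\sqsubseteq r_e(y)$ implies $x\sqsubseteq y$.*

*Proof.* By induction on $|e|$.

**Case** $E=\mathbf 1$. Take $\mathbf 0$.

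**Case** $E=A+B$. Replace the summand containing $e$ by its residual, and use the identity on the other summand.

**Case** $E=A\times B$ and $e=(a,b)$. Take $(A\backslash a)\times B+A\times(B\backslash b)$. Send $(x,y)$ to $(r_a(x),y)$ in the first summand if $a\not\sqsubseteq x$, and to $(x,r_b(y))$ in the second otherwise.

**Case** $E=T(E_n,\dots,E_0)$ and $e=q(e_1,\dots,e_j)$. Replace $E_j$ by $E_j\backslash q$. If $j>0$, also replace $E_{j-1}$ by

$$E_{j-1}+\sum_{l=1}^{j}E_j\times(E\backslash e_l).$$

Define $r_e$ recursively on $x=q'(x_1,\dots,x_i)$.

- If $i\ne j$, keep the label, injecting it into the first summand when $i=j-1$.
- If $i=j$ and $q\not\sqsubseteq q'$, use the label $r_q(q')$.
- Otherwise $e_l\not\sqsubseteq x_l$ for some least $l$. Remove child $l$, and use the label $(q',r_{e_l}(x_l))$ in summand $l$.

In each case apply $r_e$ to the remaining children.

Suppose $r_e(x)\sqsubseteq r_e(y)$, and argue by induction on $y$. If $r_e(x)$ embeds in a child of $r_e(y)$, then $x$ embeds in a child of $y$. If the roots are matched, their arity and summand show that they were treated in the same way. So the original labels and children are related one by one, and $x\sqsubseteq y$.

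The new expression is smaller than $E$. Its first changed argument decreases, and all its arguments are below $E$, since $E\backslash e_l<E$ and both $+$ and $\times$ precede $T$.

In the other cases, the decrease and the order property follow directly from the induction hypothesis. In every case, at most $c$ layers are placed above subexpressions and smaller residuals, and each constructor of $x$ yields at most $c$ constructors. This gives both bounds. ∎

**Lemma 8 [Descent].** *There are expressions $A_0>A_1>\dots>A_{K(n)}$ with $\mathrm{depth}(A_i)\le C^{i+1}$.*

*Proof.* Let $A_0=T(\mathbf n,\dots,\mathbf n)$, where $\mathbf n$ is a sum of $n$ points. A longest bad sequence in the definition of $K(n)$ lies in $A_0$, and its $i$th element has size at most $cn^i$ there. Take the residual by the first element, and map the others into it. They remain bad, so we can repeat. When the $i$th element is used, its size is at most $c^in^i\le c^{2i}$. Hence $\mathrm{depth}(A_i)\le c+c^3+\dots+c^{2i+1}\le C^{i+1}$. ∎

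### C.2 A Monotone Computation

Consider terms built from $0$ and $F(a_1,\dots,a_{n+2};b)$, with $0$ preceding $F$. Write $u^*$ to fill all remaining positions before the semicolon with $u$, and put $g_{\bar a,a}(u)=F(\bar a,a,u^*;u)$. For $t\ne0$ and $h\in\mathbb N$, define $t[h]$ by

$$F(0^*;b)[h]=b,\qquad F(\bar a,a,0^*;b)[h]=g_{\bar a,a[h]}^{\,h+1}(b)\quad(a\ne0).$$

Induction on $t$ shows that $t[h]<t$, and that $t[m]\sqsubseteq t[h]$ for $m\le h$. So we may define

$$G_0(h)=h,\qquad G_t(h)=G_{t[h]}(Ch).$$

Let $\trianglelefteq_m$ be the least relation closed under the two rules for embedding and the further rule that $s\trianglelefteq_m t[m]$ implies $s\trianglelefteq_m t$. It contains $\sqsubseteq$. Its transitive closure $\preceq_m$ is a preorder compatible with $F$, and $t[m]\preceq_m t$.

**Lemma 9 [Monotonicity].** *If $s\preceq_m t$ and $m,h'\le h$, then $G_s(h')\le G_t(h)$.*

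*Proof.* It suffices to treat $\trianglelefteq_m$. We first show, by structural induction on $t\ne0$, that $s\trianglelefteq_m t$ implies one of:

- **(A)** $s\trianglelefteq_m w\sqsubseteq t[h]$ for some $w$;
- **(B)** $s\ne0$ and $s[h']\trianglelefteq_m t[h]$.

If the last rule used is the further rule, take $w=t[m]$. Otherwise there are three cases.

**Case** $t=F(0^*;b)$. Only $0$ is related to $0$, and $0$ embeds in every term. So either $s\trianglelefteq_m b$, giving (A), or $s=F(0^*;b')$ with $b'\trianglelefteq_m b$, giving (B).

**Case** $t=F(\bar a,a,0^*;b)$ with $a\ne0$, and $s$ is related to an argument of $t$. Every argument other than $a$ embeds in $t[h]$, giving (A). For $a$, use the induction hypothesis and the fact that $a[h]$ is an argument of $t[h]$.

**Case** $t$ as before, and $s=F(\bar a',a',0^*;b')$ is related to $t$ argument by argument. Apply the induction hypothesis to $a'\trianglelefteq_m a$. From (A) we get $s\trianglelefteq_m F(\bar a,w,0^*;b)\sqsubseteq t[h]$. From (B) we get $a'\ne0$, and the embedding rules give

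$$s[h']=g_{\bar a',a'[h']}^{\,h'+1}(b')\ \trianglelefteq_m\ g_{\bar a,a[h]}^{\,h+1}(b)=t[h].$$

We now prove the lemma by induction on $t$ along $<$. If $t=0$, then $s=0$. Under (A) we have $w\le t[h]<t$, so

$$G_s(h')\le G_w(h)\le G_{t[h]}(Ch)=G_t(h).$$

Under (B), $G_s(h')=G_{s[h']}(Ch')\le G_{t[h]}(Ch)=G_t(h)$. ∎

Add a constant $\top$ of highest precedence to the expressions, and number the six symbols $1,\dots,6$ by precedence. Put $\hat0=0$ and $\widehat{r+1}=F(0^*;\hat r)$. If $E$ has root symbol $r$ and arguments $E_1,\dots,E_j$, define

$$\tau E=F(\hat r,\tau E_1,\dots,\tau E_j,0^*;\ \tau(\max_l E_l)).$$

When $j=0$, the last argument is $0$.

**Lemma 10 [Growth].** *If $E'<E$ and $\mathrm{depth}(E')\le m$, then $\tau E'\preceq_m(\tau E)[m]$. Consequently $N:=G_{\tau\top}(C)\ge C^{K(n)+2}$.*

*Proof.* By structural induction on $E$. Write $\tau E=F(a_1,\dots,a_k,0^*;b)$, where all $a_i\ne0$. Let $u_0=b$ and $u_{j+1}=F(a_1,\dots,a_{k-1},a_k[m],u_j^*;u_j)$, so that $(\tau E)[m]=u_{m+1}$. By an inner induction on $E'$, we show that $\tau E'\preceq_m u_j$ whenever $j\ge\mathrm{depth}(E')$.

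**Case** $E'$ is at most the largest argument of $E$. If they are equal, then $\tau E'=b$. Otherwise the outer hypothesis gives $\tau E'\preceq_m b[m]\preceq_m b$. In either case we conclude by $b\sqsubseteq u_j$.

**Case** all arguments of $E'$ are below $E$, and the lexicographic comparison is decided at position $i\le k$. The arguments of $\tau E'$ before position $i$ are $a_1,\dots,a_{i-1}$. Its argument at position $i$ is $\preceq_m a_i[m]$, by the definition of numerals if $i=1$ and by the outer hypothesis otherwise. Its later arguments are $\preceq_m u:=u_{j-1}$, by the inner hypothesis. So

$$\tau E'\preceq_m F(a_1,\dots,a_{i-1},a_i[m],u^*;u).$$

If $i=k$, the right side is $u_j$. If $i<k$, let $v=F(a_1,\dots,a_i,0^*;u)$. The right side embeds in $v[m]$, and $v[m]\preceq_m v\sqsubseteq u_j$.

For the consequence, put $A_{-1}=\top$ in front of the sequence of Lemma 8. Taking $m=C^{i+1}$ and using Lemma 9 gives $G_{\tau A_{i-1}}(C^{i+1})\ge G_{\tau A_i}(C^{i+2})$ for $0\le i\le K(n)$. Chain these inequalities and use $G_t(h)\ge h$. ∎

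### C.3 The Constraints

We use three sorts with disjoint constructors: terms, unary numbers, and stacks of frames $(\bar a,b)$. There is one stack constructor for each possible length of $\bar a$. Each line below stands for two rules, one in each direction.

$$
\begin{aligned}
\mathsf{Dn}(z,F(\bar a,a,0^*;b),h)&\Leftrightarrow\mathsf{Dn}((\bar a,b){::}z,a,h)\\
\mathsf{Dn}(z,F(0^*;b),h)&\Leftrightarrow\mathsf{Up}(z,b,h,0)\\
\mathsf{Up}((\bar a,b){::}z,a,i+1,j)&\Leftrightarrow\mathsf{Up}((\bar a,g_{\bar a,a}(b)){::}z,a,i,j+1)\\
\mathsf{Up}((\bar a,b){::}z,a,0,j)&\Leftrightarrow\mathsf{Up}(z,g_{\bar a,a}(b),j,0)\\
\mathsf{Up}([\,],a,i,0)&\Leftrightarrow\mathsf{Mul}(a,i,0)\\
\mathsf{Mul}(a,i+1,j)&\Leftrightarrow\mathsf{Mul}(a,i,j+C)\\
\mathsf{Mul}(a,0,j)&\Leftrightarrow\mathsf{Dn}([\,],a,j)
\end{aligned}
$$

Define terms $P$ and $U$ by $P([\,],a)=U([\,],a,i,j)=a$ and

$$
\begin{aligned}
P((\bar a,b){::}z,a)&=P(z,F(\bar a,a,0^*;b)),\\
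U((\bar a,b){::}z,a,i,j)&=U(z,g_{\bar a,a}^{\,i+1}(b),i+j,0).
\end{aligned}
$$

The *values* of $\mathsf{Dn}(z,a,h)$, $\mathsf{Up}(z,a,i,j)$ and $\mathsf{Mul}(a,i,j)$ are, respectively,

$$G_{P(z,a)}(h),\qquad G_{U(z,a,i,j)}(C(i+j)),\qquad G_a(Ci+j).$$

**Lemma 11 [Values].** *The rules preserve values, and values are monotone under embedding of the arguments. Each of $\mathsf{Dn}([\,],\tau\top,C)$ and $\mathsf{Dn}([\,],0,N)$ is derivable from the other.*

*Proof.* Induction on $z$ gives $P(z,a)[h]=U(z,a[h],h,0)$ for $a\ne0$. This shows that the second line preserves values. The other lines do so by definition.

For monotonicity, let $z\sqsubseteq z'$, $a\sqsubseteq a'$, $i\le i'$ and $i+j\le i'+j'$. We show $U(z,a,i,j)\sqsubseteq U(z',a',i',j')$ by induction on $z'$. The empty stack is immediate. If the top frames are matched, unfold both sides and use monotonicity of $g$. If the top frame of $z'$ is skipped, unfold only the right side, whose new second argument contains $a'$. Both numerical hypotheses persist. The same argument applies to $P$. Now use Lemma 9 with $m=0$.

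Read from left to right, the rules take $\mathsf{Dn}([\,],t,h)$ to $\mathsf{Dn}([\,],t[h],Ch)$ for $t\ne0$. Iterating reaches $\mathsf{Dn}([\,],0,N)$, and every step can be reversed. ∎

Take two copies of the rules, the second with primed unknowns. Add the fact $\mathsf{Dn}([\,],\tau\top,C)$ and the query $\mathsf{Dn}'([\,],\tau\top,C)\Rightarrow\mathit{false}$. This system has size polynomial in $n$. It has no keys, so by Higman–Kruskal every downward closed set is a pure refinement. We connect the copies in two ways.

*Proof of Theorem 3(1).* Add the rules

$$\mathsf{Dn}([\,],0,h)\Rightarrow\mathsf{Mid}(h),\qquad \mathsf{Mid}(h+1)\Rightarrow\mathsf{Mid}(h),\qquad \mathsf{Mid}(h+1)\Rightarrow\mathsf{Dn}'([\,],0,h).$$

Interpret the first copy by "value at most $N$", $\mathsf{Mid}$ by $h\le N$, and the second copy by "value less than $N$". By Lemma 11 this is a pure solution.

In any solution, $\mathsf{Mid}$ contains $0,\dots,N$. All positive numbers have the same summary, and an equation that holds at 1 and 2 holds at all of them. A conjunct (R1) of arity at most $N$ that fails at $N+1$ also fails at $N$. So a solution of arity at most $N$ contains $\mathsf{Mid}(N+1)$, and hence $\mathsf{Dn}'([\,],0,N)$. By Lemma 11 it violates the query. Finally, $N>K(n)$. ∎

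*Proof of Theorem 4, lower bound.* Fix a Turing machine running in time $K(n)\ge n$, and an input of length $n$. The standard simulation gives, in polynomial time, a deterministic counter machine that starts with zero counters and accepts exactly when the input is rejected. Its counters sum to at most $2^{O(K(n))}$, which is at most $N$ for large $n$. The finitely many shorter inputs are handled by a table. We may assume that it empties its counters before accepting.

Give each state $q$ an unknown $\kappa_q(\bar v,h)$, with unary counters $\bar v$ and a budget $h$. An increment takes one unit from the budget, a decrement returns one, and a zero test matches the constructor $0$. Add

$$\mathsf{Dn}([\,],0,h)\Rightarrow\kappa_{q_0}(\bar0,h),\qquad\kappa_{\mathrm{acc}}(\bar0,h)\Rightarrow\mathsf{Dn}'([\,],0,h).$$

If the counter machine accepts, the rules derive a violation of the query, so there is no solution. Otherwise, interpret the two copies as before. Let $\kappa_q$ contain all tuples with sum less than $N$, and those tuples with sum $N$ that occur in the actual run. These sets are downward closed. They satisfy the machine's rules because those rules preserve the sum. No accepting tuple has sum $N$, so this is a pure solution. ∎

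## D Upper Bounds

By Lemma 1, assume that $D$ is finite. Fix a pure system of size $n$. Regard a fact $\kappa(v)$ as a tree whose root records $\kappa$ and the summary of $v$, and whose children are the snapshots of $v$. Root symbols occur nowhere else, so embedding of facts is exactly $\sqsubseteq_\sigma$ with the same unknown. The number of symbols is elementary in $n$.

**Lemma 12 [Shrinking].** *There is an elementary $e=e(n)$ with the following property. Let $\theta$ satisfy the guard of a rule, and let a fact $f$ embed in its head instance. Then some $\theta'$ also has these two properties, and each of its premise instances embeds in that of $\theta$ and has size at most $e|f|$. The same holds for queries, with no $f$ and with bound $e$.*

*Proof.* In the value of each snapshot variable, mark the nodes used by the embedding of $f$, the nodes used by guards of kind 2, and one node with each label that occurs. The number $M$ of marks is at most $|f|$ plus an elementary function of $n$.

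Repeatedly replace a subtree by a proper subtree of the same sort that contains all its marks. This preserves label sets and the marked embeddings. Guards of kind 3 are preserved because the values only shrink.

When no replacement is possible, fewer than $2M$ distinct nonempty sets of marks occur in the subtrees, since these sets are nested or disjoint. Nodes with the same nonempty set lie on a path and have distinct sorts, so there are at most $n$ of them. Subtrees without marks have depth at most $n$. Each value therefore has size at most $M$ times an elementary function of $n$, and so does each premise instance. ∎

*Proof of Theorem 3(2) and of the upper bound in Theorem 4.* Increase $e$ so that it also bounds the number of symbols and their arities. Let $X$ be a pure solution. It is downward closed under embedding of facts. Call an assignment *small* if it satisfies the guard and meets the size bound of Lemma 12. We build a forest of facts outside $X$.

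- For each query and each small assignment, some premise instance lies outside $X$. Make it a root.
- Let $f$ be in the forest. Consider each rule and each small assignment whose head instance embeds $f$. That head lies outside $X$, so some premise instance does too. Make it a child of $f$, unless $f$ or an ancestor of $f$ embeds in it.

Every branch is a bad sequence whose $i$th member has size at most $e^i$. So branches have length at most $K(e)$, and all facts in the forest have size at most $e^{K(e)}$.

Let $Y$ consist of the facts in which no fact of the forest embeds. This is a family of pure refinements of arity at most $e^{K(e)}$. Suppose that an assignment violates a clause under $Y$. If the clause is a rule, some $f$ in the forest embeds in its head instance. For either kind of clause, Lemma 12 gives a small assignment. By construction, a fact of the forest embeds in one of its premise instances, and hence in a premise instance of the original assignment. That premise is not in $Y$, a contradiction. So $Y$ is a solution.

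To decide whether a pure solution exists, enumerate the sets of forbidden facts of size at most $e^{K(e)}$, and check each by Lemma 3. This takes time elementary in $K(e)$. ∎
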